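# How Good Can an Edit Similarity Be? Exact Limits for Weakly Related Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edit costs are learned so that related strings score higher than unrelated ones. Existing guarantees compare the loss of a learned similarity with its training loss, but do not say how small the loss can be. We answer this question for strings of i.i.d. letters related by a memoryless edit process. We work in the limit of weak signal, with a bounded insertion rate and substitution scores bounded by a multiple of their root mean square. The answer depends on one explicit number $T$, proportional to the string length. When $T$ converges, the logarithm of the optimal score converges in law to the solution of the Kardar–Parisi–Zhang equation. When $T\to\infty$, at any speed, the smallest loss of any similarity is $\exp(-(1+o(1))T/(36\sqrt3))$. For finite $T$, summing over scripts with substitution scores at an angle $\theta$ from the right ones amounts to multiplying the length by $\cos^4\theta$. In the same regime, a closed-form learner approaches the optimum if the letter frequencies and gap rates are known. As a consequence, uniformly random codes have rate $(1/12+o(1))(1-d)^3$ nats on the binary deletion channel as the deletion probability $d$ tends to 1.

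**Keywords:** Edit Similarity Learning, Good Similarity Functions, KPZ Equation, Deletion Channel.

## 1 Introduction

An edit similarity compares two strings through the insertions, deletions and substitutions that turn one into the other. Its quality depends on the costs of these operations, which are often fitted by maximum likelihood [3, 4]. Bellet, Habrard and Sebban [1] proposed to fit them for discrimination instead. Building on the good similarity functions of Balcan et al. [2], they minimize a hinge loss on positive and negative pairs, and they bound the gap between empirical and true loss independently of the alphabet size.

Such a bound leaves two questions open. How small can the true loss be? How much is gained by learning the costs? Both matter most for weakly related strings, where the true script is hard to locate. Hwa and Lässig [6] argued in 1996 that this case is governed by the theory of directed polymers, and hence by the Kardar–Parisi–Zhang (KPZ) equation. The obstacle to a proof is that the standard polymer theory places independent weights on the $n^2$ cells of the alignment grid, whereas two strings contain only $O(n)$ random letters.

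In this article, we answer both questions for actual strings generated by a memoryless edit process, in the weak-signal regime of Definition 2. This regime includes very noisy substitutions and very frequent deletions. Let $n$ be the length of the first string, $\nu$ the probability that a letter is not deleted, and $\sigma^2$ the variance of the output length per letter. Let $\chi$ be the chi-square dependence between a letter and its substitute. Everything is determined by

$$T=\nu^4\chi^2n/\sigma^2 .$$

- If $T$ has a finite limit, the optimal score has a KPZ limit, which gives the optimal loss (Theorem 2).
- If $T\to\infty$, the optimal loss is $\exp(-(1+o(1))T/(36\sqrt3))$. We also obtain the trade-off between the two error exponents (Theorem 3).
- If $T$ has a finite limit, the price of wrong substitution scores is exactly a factor $\cos^4\theta$ in $T$ (Theorem 4). Given the letter frequencies and gap rates, the scores can be learned without any iterative alignment (Theorem 5).

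Our lower bounds hold for every similarity function. The function attaining them sums over all scripts. To our knowledge, these are the first KPZ limit and the first exact weak-signal error exponents for aligning two random strings over a fixed alphabet.

Section 2 sets up the problem and reviews earlier work. Section 3 contains the main results. Section 4 specializes them to the deletion channel, where they settle two further questions. Section 5 discusses what remains open.

## 2 Notations and Related Work

Let $\mathcal A$ be an alphabet of size $A$. We observe a pair $(x,y)\in\mathcal A^n\times\mathcal A^m$. With probability $1/2$ it is *related*, has law $\mathbf P_1$ and carries the label $\lambda=1$. Otherwise it is *unrelated*, has law $\mathbf P_0$ and carries the label $\lambda=-1$. The corresponding expectations are $\mathbf E_1$ and $\mathbf E_0$.

### 2.1 The Goodness Criterion

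Fix a margin $\gamma\in(0,1]$. For a similarity $K$ with values in $[-1,1]$, we use the pairwise hinge criterion of [1], applied to our distribution of pairs:

$$L(K)=\mathbf E\,[1-\lambda K(x,y)/\gamma]_+ .$$

It was introduced there as an upper bound on the goodness criterion of [2]. We write $L^*$ for its infimum over all functions $K$. The value $1$ corresponds to guessing.

### 2.2 Stochastic Edit Processes

Let $p,q$ be positive distributions on $\mathcal A$. A matrix $\zeta$ is *centered* if $\sum_a p(a)\zeta(a,b)=0$ for every $b$ and $\sum_b q(b)\zeta(a,b)=0$ for every $a$. We put $\langle\zeta,\xi\rangle=\sum_{a,b}p(a)q(b)\zeta(a,b)\xi(a,b)$ and $\|\zeta\|^2=\langle\zeta,\zeta\rangle$.

**Definition 1.** *Let $\iota+\delta+s=1$ be probabilities and let $\xi\ge-1$ be centered. The edit process draws independent operations:*

- *with probability $\iota$, an insertion appends to $y$ a letter of law $q$;*
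- *with probability $\delta$, a deletion appends to $x$ a letter of law $p$;*
- *with probability $s$, a substitution appends to $(x,y)$ a pair of law $p(a)q(b)(1+\xi(a,b))$.*

*It stops as soon as $|x|=n$. The law $\mathbf P_1$ is that of $(x,y)$ given $|y|=m$, and $\mathbf P_0=p^{\otimes n}\otimes q^{\otimes m}$.*

This is the model of Ristad and Yianilos [3], stopped at a fixed length, with the usual marginal condition [5, Assumption 3]. Neither string alone carries information about the label.

Let $S_i$ be the length of $y$ just after $x_i$ is produced. It is a random walk. Each step is the sum of a geometric variable of mean $g=\iota/(1-\iota)$ and an independent Bernoulli variable of mean $\nu=s/(1-\iota)$. We set

$$\mu=g+\nu,\qquad \sigma^2=g(1+g)+\nu(1-\nu),\qquad \chi=\|\xi\|^2 .$$

Let $M$ be the set of cells $(i,S_i)$ for which $x_i$ comes from a substitution. We call $i$ the row of a cell $(i,j)$ and $j$ its column. Finally, let $f_i(j)=\Pr[S_i=j]$ and $u_i(j)=\Pr[(i,j)\in M]$.

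### 2.3 Alignment and Directed Polymers

The polymer theory of alignment in [6, 7] is heuristic. Exact fluctuations were found for a model in which the cells are made independent [8]. For independent weights, Alberts, Khanin and Quastel [9] proved a KPZ limit by expanding the partition function in polynomial chaos (see also [11]). Lacoin [14] and Nakashima [15] studied the free energy by fractional moments and coarse graining. We borrow both methods and show how to run them when the weights share letters.

For actual strings, comparing sums over blocks detects a relationship through deletions [16]. Jeong and Pernice [17] used a block test to prove that uniform codes have positive rate on the deletion channel. Their lower bound is $\Omega((1-d)^{362})$, against an upper bound $O((1-d)^{4/3}\log\frac1{1-d})$ from [18]. They also compute the exact second-moment exponent, which gives another upper bound.

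We now recall the limit object. Let $W$ be space-time white noise and let $\rho_t$ be the centered Gaussian density of variance $t$. Let $U(s,u;t,v)$ be the fundamental solution of the stochastic heat equation $\partial_tU=\frac12\partial_v^2U+UW$. Its logarithm is the solution of the KPZ equation. Put

$$\mathcal Z_\tau=U(0,0;\tau,0)/\rho_\tau(0),\qquad \mathcal Z_0=1,\qquad \Phi(\tau)=\mathbf E\min(1,\mathcal Z_\tau).$$

For real $\beta,z$, with $(t_0,z_0)=(0,0)$ and $(t_{k+1},z_{k+1})=(1,z)$, define

$$\mathcal Z(\beta,W)=1+\sum_{k\ge1}\beta^k\!\!\int_{0<t_1<\dots<t_k<1}\!\!\Psi_k\,dW^{\otimes k},\qquad \Psi_k=\frac{\prod_{l=1}^{k+1}\rho_{t_l-t_{l-1}}(z_l-z_{l-1})}{\rho_1(z)}. \tag{1}$$

A shear of the plane changes $z$ and preserves white noise, so none of the joint laws below depends on $z$.

**Theorem 1 (Alberts et al. [10], Amir et al. [12], Das and Tsai [13]).**

1. *$U$ is continuous, positive, and satisfies the Chapman–Kolmogorov equation. The variable $U(s,u;t,v)/\rho_{t-s}(v-u)$ depends only on the noise between times $s$ and $t$, has mean 1, and has the law of $\mathcal Z_{t-s}$.*
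2. *The series (1) converges in $L^2$. After Brownian rescaling it is the chaos expansion of $\mathcal Z_{\beta^4}$.*
3. *The law of $\mathcal Z_\tau$ is given by an explicit Fredholm determinant formula. As $\tau\to\infty$, $(\log\mathcal Z_\tau+\tau/24)/(\tau/2)^{1/3}$ converges to the GUE Tracy–Widom law.*
4. *For every $\alpha>0$, $\ \tau^{-1}\log\mathbf E\mathcal Z_\tau^\alpha\to\Lambda(\alpha):=(\alpha^3-\alpha)/24$ as $\tau\to\infty$.*

## 3 The Best Edit Similarity for Weakly Related Strings

### 3.1 The Optimal Similarity Function

For a centered matrix $\zeta$, define

$$Z^\zeta(x,y)=\mathbf E_M\Big[\prod_{(i,j)\in M}(1+\zeta(x_i,y_j))\ \Big|\ S_n=m\Big],\qquad Z=Z^\xi .$$

If $\zeta\ge-1$, give insertions the cost $-\log\iota$, deletions the cost $-\log\delta$, and substitutions the cost $-\log(s(1+\zeta(a,b)))$. Then $f_n(m)Z^\zeta$ is the sum of $e^{-\text{cost}}$ over all scripts that do not end with an insertion. For any $\zeta$, dynamic programming computes $Z^\zeta$ in $O(nm)$ operations.

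By construction $Z=d\mathbf P_1/d\mathbf P_0$. Pointwise minimization therefore gives

$$L(K)=\tfrac12\mathbf E_0\big([1+K/\gamma]_++Z\,[1-K/\gamma]_+\big)\ \ge\ \mathbf E_0\min(1,Z)=L^*, \tag{2}$$

with equality for $K=\gamma\,\mathrm{sign}(Z-1)$, where $\mathrm{sign}(0)=1$. In particular $L^*/2$ is the Bayes error.

A *chain* is a set $I=\{(i_1,j_1),\dots,(i_k,j_k)\}$ of cells that increases strictly in both coordinates. Put

$$\psi_I=\Pr[I\subseteq M,\ S_n=m],\qquad \pi_I=\psi_I/f_n(m),\qquad \zeta_I=\prod_{(i,j)\in I}\zeta(x_i,y_j).$$

For centered $\zeta,\zeta'$ we have

$$Z^\zeta=\sum_I\pi_I\zeta_I,\qquad \mathbf E_0[\zeta_I\zeta'_J]=\langle\zeta,\zeta'\rangle^{|I|}\,\mathbf 1\{I=J\}. \tag{3}$$

Indeed, a letter that occurs in only one of the two products makes the expectation vanish, and a chain is determined by its sets of rows and columns. So the dependence between cells is invisible to second moments.

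### 3.2 The Weak-Signal Regime: Problem Formulation

Set

$$\omega=\nu^2\chi/\sigma^2,\qquad w=\sigma\sqrt n,\qquad T=\omega^2w^2=\nu^4\chi^2n/\sigma^2 .$$

**Definition 2.** *A sequence of edit processes and lengths $(n,m)$, with $\nu\chi\sigma>0$, is in the weak-signal regime if $\omega\to0$, $w\to\infty$ and, for some constant $B$,*

$$g\le B,\qquad \max_{a,b}\xi(a,b)^2\le B\chi,\qquad |m-\mu n|\le Bw. \tag{4}$$

The alphabet may vary along the sequence. The second condition in (4) is automatic when $p,q$ are fixed, and the third says that $m$ is a typical length. The main examples are $\chi\to0$ with fixed gap rates, and $\nu\to0$ with no insertions and fixed $\xi$.

All limits below are taken along such a sequence. The positive constants $c,C$ depend only on $B$ and on their subscripts. We will use that

$$\sigma^2\le(1+B)\mu\le C,\qquad \mu n/w\to\infty,\qquad \chi\le\max|\xi|\le B. \tag{5}$$

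The second fact follows from the first. For the third, the function $(1+\xi)(\max|\xi|-\xi)$ is nonnegative and has mean $\max|\xi|-\chi$, and we combine this with (4).

### 3.3 Theoretical Guarantees

We first identify the limit of $Z$ for bounded $T$. We then cut long strings into blocks of bounded $T$ to obtain the error exponents. The first step needs three lemmas, proven in Appendices A.1–A.3.

**Lemma 1.** *Write $z=(j-\mu i)/(\sigma\sqrt i)$.*

1. *For all $i,j$, both $f_i(j)$ and $u_i(j)/\nu$ are at most $C/(\sigma\sqrt{i+1})$.*
2. *As $\sigma^2i\to\infty$, both $\sigma\sqrt i\,f_i(j)$ and $\sigma\sqrt i\,u_i(j)/\nu$ equal $\rho_1(z)+o(1)$, uniformly in $j$.*
3. *For $\sigma^2i$ large, $\sigma\sqrt i\,f_i(j)\le Ce^{-|z|/2}$. Moreover $f_i(j)\le C(f_i(j_-)+f_i(j_+))$ whenever $j_-\le j\le j_+\le j_-+\sigma\sqrt i$.*

In particular, $c/w\le f_n(m)\le C/w$ eventually.

We place the cell $(i,j)$ at the point $(t,z)=(i/n,(j-\mu i)/w)$. These points have density $nw$. Let $\mathcal K_{\eta,R}$ be the compact set of $k$-tuples of points whose $k+1$ time gaps are at least $\eta$ and which satisfy $|z_l|\le R$ for all $l\le k$.

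**Lemma 2.** *For every $k\ge0$ and every $m$, typical or not,*

$$(\chi/\sqrt T)^k\sum_{|I|=k}\psi_I^2\le\frac{C^{k+1}}{w^2\,\Gamma(1+k/2)} .$$

*If $w\ge1$ and $\eta<1/(k+1)$, the chains outside $\mathcal K_{\eta,R}$ contribute at most $w^{-2}\big(C_k\sqrt{\eta+1/n}+C_{k,\eta}R^{-2}\big)$ to the left side.*

**Lemma 3.** *Fix $R$. For $1\le i\le n$, let $h_{ij}$ be centered matrices with entries uniformly $O((nw)^{-1/2})$, vanishing unless $|j-\mu i|\le Rw$. Suppose that $\sum_{i,j}\|h_{ij}\|^2\to v$. Then under $\mathbf P_0$, the conditional law of $\sum_{i,j}h_{ij}(x_i,y_j)$ given $y$ converges in probability to $\mathcal N(0,v)$.*

**Theorem 2.** *In the weak-signal regime, suppose that $T\to\tau<\infty$, and let $\beta=\tau^{1/4}$. The following hold under $\mathbf P_0$.*

1. *$Z$ converges in law to $\mathcal Z_\tau$, and $L^*\to\Phi(\tau)$. The conditional law of $Z$ given $y$ converges in probability to the same limit.*
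2. *Let $\zeta$ be centered, with $\|\zeta\|^2=\chi$, $\max\zeta^2\le B\chi$ and $\langle\zeta,\xi\rangle/\chi\to r$. For every real $a$, the pair $(Z,Z^{a\zeta})$ converges in law to $(\mathcal Z(\beta,W),\mathcal Z(a\beta,W'))$, where $W,W'$ are white noises with correlation $r$.*
3. *Replace $\xi$ by $0$ outside an interval of rows whose endpoints, divided by $n$, tend to $t_-,t_+$. Then $Z$ converges in law to the series (1) with all times restricted to $[t_-,t_+]$.*

*Proof.* Passing to a subsequence, assume that $(m-\mu n)/w\to z$. Put

$$W_{ij}=\xi(x_i,y_j)/\sqrt{\chi nw},\qquad \Psi_k^n(I)=(w/\nu)^k\pi_I .$$

Since $T^{1/4}=\nu\sqrt{\chi n/w}$, expansion (3) reads

$$Z=\sum_{k\ge0}T^{k/4}Q_k(\Psi_k^n),\qquad Q_k(F)=\sum_{|I|=k}F(I)\prod_{(i,j)\in I}W_{ij}.$$

Terms of different orders are orthogonal, and

$$\mathbf E_0Q_k(F)^2=|F|_n^2:=(nw)^{-k}\sum_{|I|=k}F(I)^2.$$

By Lemma 2, $|\Psi_k^n|_n^2\le C^{k+1}/\Gamma(1+k/2)$. Thus $Z$ is bounded in $L^2$, and we may truncate the series at a fixed order with an arbitrarily small $L^2$ error.

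Fix $k\ge1$. Taking $\eta$ small and then $R$ large makes the part of $\Psi_k^n$ outside $\mathcal K_{\eta,R}$ small in $|\cdot|_n$, by Lemma 2. It also makes the corresponding part of $\Psi_k$ small in $L^2$. On $\mathcal K_{\eta,R}$ we use the formula

$$\psi_I=\prod_{l=1}^ku_{i_l-i_{l-1}}(j_l-j_{l-1})\cdot f_{n-i_k}(m-j_k),\qquad i_0=j_0=0. \tag{6}$$

With Lemma 1(2), it shows that $\Psi_k^n-\Psi_k\to0$ uniformly there.

The function $\Psi_k$ is continuous on the polytope $\mathcal K_{\eta,R}$. By Riemann approximation, we can therefore make both $\|\Psi_k-F\|_{L^2}$ and $\limsup|\Psi_k^n-F|_n$ arbitrarily small, where $F$ is a finite linear combination of indicators of products of rectangles $B_1\times\dots\times B_k\subseteq\mathcal K_{\eta,R}$.

Since $\mu n/w\to\infty$, every tuple of cells in such a product is eventually a chain. Hence

$$Q_k(\mathbf 1_{B_1\times\dots\times B_k})=\prod_{l=1}^k\ \sum_{(i,j)\in B_l}W_{ij}.$$

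Apply Lemma 3 to linear combinations of finitely many rectangle sums. It shows that these sums converge jointly to the variables $W(B_l)$, also conditionally on $y$. The product therefore converges to $\prod_lW(B_l)$, which is the stochastic integral of the indicator. This holds jointly for all the products and orders retained.

Letting the approximation errors tend to zero proves the convergence of $Z$, conditionally on $y$ as well. The limit of $L^*$ follows from (2).

For item 2, use the same approximation for $Z^{a\zeta}$, and apply Lemma 3 to combinations of rectangle sums of both $\xi$ and $\zeta$. For item 3, intersect every rectangle with the retained rows. $\square$

By Theorem 1(3), the standardized score $\log Z$ of unrelated strings thus has Tracy–Widom fluctuations in the iterated limit $\omega\to0$, $\tau\to\infty$.

Theorem 2 does not control strings that are long compared with $n/T$. For these we use $\|X\|_\alpha=(\mathbf E_0X^\alpha)^{1/\alpha}$, also for $\alpha<1$. Extend $x,y$ to infinite independent i.i.d. sequences, and let

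$$Y_n(j)=\mathbf E_M\Big[\prod_{(i,j')\in M}(1+\xi(x_i,y_{j'}))\,;\ S_n=j\Big],$$

so that $Z=Y_n(m)/f_n(m)$. The next two lemmas are proven in Appendices A.4 and A.5.

**Lemma 4.** *Suppose that $T\to\infty$. If $0<\alpha<1$, then $\|Z\|_\alpha\ge e^{T\Lambda(\alpha)/\alpha-o(T)}$. If $1<\alpha<2$, then both $\|Z\|_\alpha$ and $\sum_j\|Y_n(j)\|_\alpha$ are at most $e^{T\Lambda(\alpha)/\alpha+o(T)}$.*

**Lemma 5.** *Suppose that $T\to\infty$. If $0<\alpha<1$, then $\mathbf E_0Z^\alpha\le e^{T\Lambda(\alpha)+o(T)}$.*

**Theorem 3.** *In the weak-signal regime, suppose that $T\to\infty$. Then*

$$L^*=\exp\Big(-\frac{(1+o(1))\,T}{36\sqrt3}\Big),\qquad \mathrm{KL}(\mathbf P_1\,\|\,\mathbf P_0)=\frac{(1+o(1))\,T}{12}.$$

*More generally, for $0<\alpha<1$ and $a=(3\alpha^2-1)/24$,*

$$\frac1T\log\mathbf P_0[Z\ge e^{aT}]\to-\frac{\alpha^3}{12},\qquad \frac1T\log\mathbf P_1[Z<e^{aT}]\to-\frac{(1-\alpha)^2(1+2\alpha)}{24}. \tag{7}$$

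*Proof.* By Lemmas 4 and 5, $T^{-1}\log\mathbf E_0Z^\alpha\to\Lambda(\alpha)$ for every $\alpha\in(0,1)$. Note that $a=\Lambda'(\alpha)$, and that the two limits in (7) equal $\Lambda(\alpha)-\alpha a$ and $\Lambda(\alpha)+(1-\alpha)a$. The upper bounds follow from

$$\mathbf P_0[Z\ge e^{aT}]\le e^{-\alpha aT}\mathbf E_0Z^\alpha,\qquad \mathbf P_1[Z<e^{aT}]\le e^{(1-\alpha)aT}\mathbf E_0Z^\alpha .$$

For the lower bounds, take $\alpha'\in(0,1)$ and let $\mathbf Q$ be the law proportional to $Z^{\alpha'}\mathbf P_0$. Markov's inequality, with exponents slightly above and below $\alpha'$, shows that $T^{-1}\log Z\to a':=\Lambda'(\alpha')$ in $\mathbf Q$-probability. Changing measure back, the event $|T^{-1}\log Z-a'|\le\varepsilon$ has

- $\mathbf P_0$-probability at least $e^{T(\Lambda(\alpha')-\alpha'a'-\varepsilon-o(1))}$;
- $\mathbf P_1$-probability at least $e^{T(\Lambda(\alpha')+(1-\alpha')a'-\varepsilon-o(1))}$.

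Choose $\varepsilon<|a'-a|$. Letting $\alpha'$ decrease to $\alpha$ gives the first limit in (7), and letting it increase to $\alpha$ gives the second.

We have $L^*=\mathbf P_0[Z\ge1]+\mathbf P_1[Z<1]$. This is the case $\alpha=1/\sqrt3$, where both exponents equal $-1/(36\sqrt3)$.

Finally, by Jensen's inequality, $\mathbf E_1\log Z$ is at least $(\alpha-1)^{-1}\log\mathbf E_0Z^\alpha$ for $\alpha<1$, and at most this quantity for $\alpha>1$. Apply Lemmas 5 and 4 respectively, and use $\Lambda(\alpha)/(\alpha-1)=\alpha(\alpha+1)/24\to1/12$ as $\alpha\to1$. $\square$

By the Neyman–Pearson lemma, no similarity improves both exponents in (7). Note also that the alphabet enters these limits only through $\chi$, and that $n$ may grow arbitrarily fast compared with $1/\omega$.

### 3.4 Learning the Edit Costs

We first determine what the right substitution scores are worth. Suppose that we sum over scripts with the true gap rates, but with scores in a direction $\zeta$ at angle $\theta$ from $\xi$. We remain free to tune the scale of the scores and to transform the output.

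**Theorem 4.** *Under the assumptions of Theorem 2(2), write $r=\cos\theta$. For every real $a$ and every continuous $\varphi:\mathbb R\to[-1,1]$, the loss $L(\varphi(Z^{a\zeta}))$ converges, and*

$$\inf_{a,\varphi}\ \lim L\big(\varphi(Z^{a\zeta})\big)=\Phi(\tau\cos^4\theta).$$

*Proof.* Put $K_\infty=\varphi(\mathcal Z(a\beta,W'))$. By (2), Theorem 2(2) and the $L^2$ bound on $Z$, the loss tends to

$$\tfrac12\mathbf E\big([1+K_\infty/\gamma]_++\mathcal Z(\beta,W)\,[1-K_\infty/\gamma]_+\big).$$

Write $W=rW'+\sqrt{1-r^2}\,W''$ with $W''$ independent of $W'$. Term by term in (1),

$$\mathbf E[\mathcal Z(\beta,W)\mid W']=\mathcal Z(r\beta,W').$$

Since $K_\infty$ is a function of $W'$, we may make this replacement in the limit loss. Pointwise minimization then gives the lower bound $\mathbf E\min(1,\mathcal Z(r\beta,W'))=\Phi(r^4\tau)$. It is approached by taking $a=r$ and letting $\varphi(t)$ be $k(t-1)$ clipped to $[-\gamma,\gamma]$, with $k\to\infty$. $\square$

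For example, fix the alphabet, take uniform letters, and let $\xi(a,b)=\varepsilon F(a)F(b)$ with $F$ of mean 0 and variance 1. Scores that only distinguish matches from mismatches are proportional to $A\cdot\mathbf 1\{a=b\}-1$, so $\cos^2\theta=1/(A-1)$. They need strings $(A-1)^2$ times longer to reach the same loss.

We now learn the scores. To keep their program convex, the authors of [1] freeze the script, and they observe that a convex combination of scripts could be frozen as well. We freeze the average script, that is, the weights $\pi_{ij}=\pi_{\{(i,j)\}}$. These depend only on $n,m$ and the gap rates. Let $H=\sum_{i,j}\pi_{ij}^2$. Given $N$ independent related pairs, define the centered matrix

$$\hat\xi(a,b)=\frac1{NH}\sum_{(x,y)}\sum_{i,j}\pi_{ij}\Big(\frac{\mathbf 1\{x_i=a\}}{p(a)}-1\Big)\Big(\frac{\mathbf 1\{y_j=b\}}{q(b)}-1\Big).$$

The learned similarity is $\hat K=\gamma\,\mathrm{sign}(Z^{\hat\xi}-1)$. It uses $p,q,\iota,\delta$, which we assume known.

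**Theorem 5.** *In the weak-signal regime, suppose that $T\to\tau\in(0,\infty)$. Far enough along the sequence, for every $N\ge1$,*

$$\mathbf E\,L(\hat K)\le L^*+C_\tau A/\sqrt N .$$

*Proof.* By Lemma 1(2), at least $cnw$ cells have $\pi_{ij}\ge c\nu/w$. Hence $\chi H\ge c\sqrt T$.

Let $F,G$ range over orthonormal bases of the mean-zero functions in $L^2(p)$ and $L^2(q)$, and put $\xi_{FG}=\langle\xi,F\otimes G\rangle$. The corresponding coefficient of $\hat\xi$ is an average of $N$ copies of $X/H$, where $X=\sum_{i,j}\pi_{ij}F(x_i)G(y_j)$. Since $\mathbf E_1F(x_i)G(y_j)=\pi_{ij}\xi_{FG}$, this average is unbiased.

Condition on $M$ and expand $X^2$ over pairs of cells $(i,j),(i',j')$.

- Equal cells contribute at most $(1+B)H$ in total.
- Cells sharing exactly one coordinate contribute zero, because one of their letters is independent of the other two and appears once.
- Any other pair contributes $\pi_{ij}\pi_{i'j'}\xi_{FG}^2$ if $M$ matches $\{i,i'\}$ with $\{j,j'\}$, and zero otherwise.

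In the crossed case $(i,j'),(i',j)\in M$, each cell determines the other, so the weights sum to at most $H$. Therefore

$$\mathbf E_1X^2\le(1+B)H+\xi_{FG}^2\Big(H+\mathbf E_1\big(\textstyle\sum_{(i,j)\in M}\pi_{ij}\big)^2\Big).$$

By Cauchy–Schwarz and Lemma 2, the last expectation is at most

$$H+2H\Big(\sum_{|I|=2}\pi_I^2\Big)^{1/2}\le H+C_\tau H/\chi.$$

Summing over $F,G$ and using $\chi\le B$ gives

$$\mathbf E\|\hat\xi-\xi\|^2\le C_\tau A^2/(NH)\le C_\tau'A^2\chi/N. \tag{8}$$

By (2), $L(\hat K)-L^*\le\mathbf E_0|Z^{\hat\xi}-Z|$. If $\|\hat\xi-\xi\|^2\le\chi$, then (3) and Lemma 2 give

$$\mathbf E_0(Z^{\hat\xi}-Z)^2\le\sum_{k\ge1}k^2(4\chi)^{k-1}\|\hat\xi-\xi\|^2\sum_{|I|=k}\pi_I^2\le C_\tau\|\hat\xi-\xi\|^2/\chi .$$

Otherwise we use $L(\hat K)\le2$. In both cases the excess loss is at most $C_\tau\|\hat\xi-\xi\|/\sqrt\chi$, and (8) completes the proof. $\square$

## 4 Consequences for the Deletion Channel

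Without conditioning on $m$, the edit process is a channel from $x$ to $y$. Let $I_n$ be the mutual information between $x$ and $y$, in nats. Revealing where the output of a prefix ends can only add information, so $I_n$ is subadditive. Thus $\mathcal I=\lim I_n/n$ exists. This is the information rate for i.i.d. inputs.

**Corollary 1.** *For edit processes satisfying the first two conditions of (4), with $\nu\chi\sigma>0$ and $\omega\to0$,*

$$\mathcal I=(1+o(1))\,\frac{\nu^4\chi^2}{12\,\sigma^2}.$$

*In particular, for the deletion channel with any fixed positive input law on $A\ge2$ letters, $\mathcal I=(1+o(1))(A-1)^2(1-d)^3/12$ as the deletion probability $d$ tends to 1.*

*Proof.* For each process, choose $n$ so large that $T\to\infty$ and $I_n=n\mathcal I+o(T)$. We have $I_n=\sum_mf_n(m)\mathrm{KL}_m$, where $\mathrm{KL}_m$ is the divergence of $\mathbf P_1$ from $\mathbf P_0$ at length $m$.

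For fixed $R$, Theorem 3 holds uniformly over $|m-\mu n|\le Rw$, because it holds along every sequence of such lengths. Chebyshev's inequality gives $I_n\ge(1-R^{-2})(1/12-o(1))T$.

For $1<\alpha<2$, two applications of Jensen's inequality and Lemma 4 give

$$I_n\le\frac\alpha{\alpha-1}\log\sum_m\|Y_n(m)\|_\alpha\le\Big(\frac{\alpha(\alpha+1)}{24}+o(1)\Big)T.$$

Let $R\to\infty$ and $\alpha\to1$.

The deletion channel has $g=0$, $\nu=1-d$, $q=p$ and $\xi(a,b)=\mathbf 1\{a=b\}/p(a)-1$. Hence $\chi=A-1$ and $\sigma^2=d(1-d)$. $\square$

For binary uniform codes, this gives both the exponent and the constant left open in [17].

The normalization of $T$ can be checked independently. At $d=0.9$, the exact formula of [17, Theorem 1.3] gives $\lim n^{-1}\log\mathbf E_0Z^2\approx2.76\cdot10^{-4}$, while $\Lambda(2)T/n\approx2.78\cdot10^{-4}$. This check is not used in any proof.

The second consequence concerns the number of occurrences of a pattern as a subsequence of a random text. Janson and Szpankowski [19] conjectured that for long patterns it is always asymptotically normal or log-normal. This dichotomy fails at pattern lengths of order $n^{2/3}$.

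**Corollary 2.** *Let $m^3/n^2\to\tau\in(0,\infty)$. For all but a vanishing fraction of the patterns $y\in\{0,1\}^m$, the number of occurrences of $y$ in a uniform $x\in\{0,1\}^n$, divided by its mean, converges in law to $\mathcal Z_\tau$. For all large $\tau$, this number is neither asymptotically normal nor asymptotically log-normal.*

*Proof.* For the binary deletion channel with $\nu=m/n$, the normalized count is $Z$, and $T=\nu^3n/(1-\nu)\to\tau$. The conditional statement of Theorem 2(1) gives the limit.

By convergence of types, it remains to show that neither $\mathcal Z_\tau$ nor $\log\mathcal Z_\tau$ is Gaussian. The former is positive and not constant. If the latter were Gaussian, $\mathbf E\mathcal Z_\tau=1$ would force $\log\mathbf E\mathcal Z_\tau^3/\log\mathbf E\mathcal Z_\tau^2=3$. By Theorem 1(4), this ratio tends to 4. $\square$

## 5 Conclusion and Future Work

For memoryless edit processes with weak signal, we determined the best loss that a similarity can reach. For bounded $T$, we also determined the exact value of the substitution scores and showed how to learn them.

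Three questions remain. First, our lower bounds apply to the minimum-cost edit distance and to the Levenshtein-script similarity of [1], but we do not know how close these come to the optimum. Second, Theorems 4 and 5 are proven only for bounded $T$. Third, we obtain Tracy–Widom fluctuations only in an iterated limit, and the fluctuations for a fixed edit process are not addressed here.

## A Appendices

### A.1 Proof of Lemma 1

The characteristic function $\phi$ of one step satisfies

$$|\phi(t)|^2=\frac{1-2\nu(1-\nu)(1-\cos t)}{1+2g(1+g)(1-\cos t)} .$$

Since $g\le B$, we get $|\phi(t)|\le e^{-c\sigma^2t^2}$ on $[-\pi,\pi]$. Fourier inversion gives item 1 for $f_i$ when $i\ge1$. The case $i=0$ holds because $\sigma\le C$.

The third absolute central moment of a step is at most $C\sigma^2$. Lyapunov's central limit theorem therefore applies when $\sigma^2i\to\infty$. Dominated convergence in the inversion formula gives item 2 for $f_i$.

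The function $u_i/\nu$ is the law of $S_{i-1}+G+1$, where $G$ is independent of $S_{i-1}$ and has mean at most $B$. Averaging over $G$ transfers both items to $u_i$.

Finally, $f_i$ is log-concave, as a convolution of log-concave laws. By item 2, its values near $z=\pm2$ are eventually less than $e^{-3/2}$ times its value near $z=0$. Log-concavity then gives the exponential tail. On $[j_-,j_+]$, either $f_i$ is monotone or the interval contains a mode. In the first case the last claim is immediate. In the second, item 2 shows that $f_i(j_-)\ge c\max_jf_i(j)$. $\square$

### A.2 Proof of Lemma 2

We may assume $k\le n$. Let $d_1,\dots,d_{k+1}$ be the row gaps of the chain, which sum to $n$. By (6), $\psi_I$ is $\nu^k$ times a product of $k+1$ probability mass functions evaluated at the column increments. By Lemma 1, the $l$-th of these is bounded by $C/(\sigma\sqrt{d_l+1})$, and so is the sum of its squares.

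Bound the squared factor with the largest gap by $C(k+1)/w^2$, and sum freely over the other $k$ column increments. Since $\nu^2\chi/\sqrt T=\sigma/\sqrt n$, the left side of the lemma is at most

$$\frac{C^{k+1}(k+1)^2}{w^2}\sum_{d_1+\dots+d_k\le n}\ \prod_{l=1}^k\frac1{\sqrt{n(d_l+1)}} .$$

The sum is at most the Dirichlet integral

$$\int_{t_1+\dots+t_k\le2}\prod_lt_l^{-1/2}\,dt=\frac{(2\pi)^{k/2}}{\Gamma(1+k/2)}.$$

This proves the first claim.

A gap smaller than $\eta n$ is not the largest one. Summing over such a gap gives a factor at most $2\sqrt{\eta+1/n}$.

Suppose instead that all gaps are at least $\eta n$ and that some $|z_l|$ exceeds $R$. Then one of the first $k$ column increments, with row gap $d$ say, differs from $\mu d$ by more than $Rw/k$. Its mean square deviation from $\mu d$ is at most $w^2+1$, so this has probability at most $2k^2/R^2$. Bound the last squared factor by $C/(\eta w^2)$ and sum as before. This gives the second claim. $\square$

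### A.3 Proof of Lemma 3

Let $X_i=\sum_jh_{ij}(x_i,y_j)$. Given $x_i$, it is a sum of $O(w)$ independent centered terms of size $O((nw)^{-1/2})$. Hence $\mathbf E_0X_i^4=O(n^{-2})$.

Given $y$, the $X_i$ are independent and centered. Let $V_i=\mathbf E_0[X_i^2\mid y]$ and $V=\sum_iV_i$. Then $\mathbf E_0V=\sum_{i,j}\|h_{ij}\|^2\to v$.

The variable $V_i$ depends only on the letters $y_j$ with $|j-\mu i|\le Rw$. So $V_i$ and $V_{i'}$ are independent when $|i-i'|>2Rw/\mu$. Since $\mathbf E_0V_i^2=O(n^{-2})$, (5) yields

$$\mathrm{Var}\,V=O\big(w/(\mu n)+1/n\big)\to0 .$$

Replace the $X_i$ one at a time by Gaussians of variance $V_i$. This changes the conditional characteristic function at $t$ by $O\big(|t|^3\sum_i\mathbf E_0[|X_i|^3\mid y]\big)$, whose expectation is $O(|t|^3n^{-1/2})$. The conditional characteristic function therefore tends to $e^{-vt^2/2}$ in probability. $\square$

### A.4 Proof of Lemma 4

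Fix $\tau\ge4$. Cut the rows into $D=\lfloor T/\tau\rfloor$ consecutive blocks, with lengths $b\in\{\lfloor n/D\rfloor,\lceil n/D\rceil\}$. Since $T\to\infty$ and $T/n=\omega^2\sigma^2\to0$, the parameter $Tb/n$ of each block tends to $\tau$, and $\sigma\sqrt b\to\infty$.

Let $Y^{(k)}(j,j')$ be the analogue of $Y_b(j'-j)$ for block $k$, with the walk going from $j$ to $j'$. Then

$$Y_n(m)=\sum_{0=j_0\le j_1\le\dots\le j_D=m}\ \prod_{k=1}^DY^{(k)}(j_{k-1},j_k). \tag{9}$$

For fixed $j_1,\dots,j_{D-1}$, the factors use disjoint sets of letters of both strings, so they are independent. Put $a_k(j)=\|Y^{(k)}(0,j)\|_\alpha$. For $\alpha>1$, Minkowski's inequality gives

$$\|Y_n(m)\|_\alpha\le(a_1*\dots*a_D)(m), \tag{10}$$

where $*$ denotes convolution. For $\alpha<1$, the reverse Minkowski inequality for nonnegative variables gives the opposite inequality.

Write $z=(j-\mu b)/(\sigma\sqrt b)$. For $\alpha<2$, Theorem 2 and the $L^2$ bound in its proof show that

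$$a_k(j)/f_b(j)\to\|\mathcal Z_\tau\|_\alpha\qquad\text{uniformly in $k$ and in bounded $z$.} \tag{11}$$

*The case $\alpha<1$.* Put $h=\sigma\sqrt{n/D}$. Keep only the terms in which each $j_k$ is within $h$ of the straight line from $(0,0)$ to $(n,m)$. There are at least $h^{D-1}$ such terms, and eventually all their increments have $|z|\le3$. By (11) and Lemma 1(2), each factor is at least $c\|\mathcal Z_\tau\|_\alpha/h$. Since $f_n(m)\le C/h$,

$$\liminf\frac1T\log\|Z\|_\alpha\ge\frac1\tau\log\big(c\|\mathcal Z_\tau\|_\alpha\big).$$

Let $\tau\to\infty$ and apply Theorem 1(4).

*The case $1<\alpha<2$.* We need to control large $z$. Let $M,M'$ come from two independent scripts on $b$ rows, and let $E$ be the event that both walks end at $j$. By (3) and Cauchy–Schwarz,

$$\|Y_b(j)\|_2^2=\mathbf E\big[(1+\chi)^{|M\cap M'|};E\big]\le f_b(j)\,\mathbf E\big[(1+\chi)^{2|M\cap M'|};E\big]^{1/2}.$$

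The last expectation equals $\sum_I(2\chi+\chi^2)^{|I|}\psi_I^2$, with $\psi_I$ taken at lengths $(b,j)$. By Lemma 2 and $\chi\le B$, it is at most $C_\tau/(\sigma^2b)$. With Lemma 1(3) we obtain

$$a_k(j)\le C_\tau e^{-|z|/4}/(\sigma\sqrt b).$$

Together with (11), this gives $\sum_ja_k(j)\to\|\mathcal Z_\tau\|_\alpha$. Now (10) implies

$$\sum_j\|Y_n(j)\|_\alpha\le(\|\mathcal Z_\tau\|_\alpha+o(1))^D,\qquad \|Z\|_\alpha\le C_\tau\sqrt D\,(\|\mathcal Z_\tau\|_\alpha+o(1))^{D-1}.$$

The second bound uses the maximum of $a_D$ and $f_n(m)\ge c/w$. Take logarithms, divide by $T$, pass to the limit, and let $\tau\to\infty$. $\square$

### A.5 Proof of Lemma 5

We keep the blocks of Appendix A.4. To bound (9) from above, we must group nearby values of $j_k$. After grouping, consecutive blocks share letters of $y$ and are no longer independent. We restore independence by averaging those letters out.

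**Step 1: grouping.** Put $\ell=\lfloor n/T\rfloor$ and $\Delta=\lfloor\sigma\sqrt\ell\rfloor$. Then $\ell/b\to1/\tau$ and $\Delta\sim1/\omega\to\infty$. Divide the columns into *windows* $\{v\Delta,\dots,v\Delta+\Delta-1\}$, for $v\ge0$.

For a sequence $\mathbf v=(0=v_0\le v_1\le\dots\le v_D=\lfloor m/\Delta\rfloor)$, let $Y_{\mathbf v}$ be the part of (9) in which each $j_k$ lies in window $v_k$. Since $\alpha<1$,

$$\mathbf E_0Y_n(m)^\alpha\le\sum_{\mathbf v}\mathbf E_0Y_{\mathbf v}^\alpha .$$

**Step 2: averaging.** Fix $\mathbf v$. Average $Y_{\mathbf v}$ over the letters of $y$ in the windows $v_0,\dots,v_D$, and over the letters of $x$ in the first and last $\ell$ rows of every block. By Jensen's inequality, this can only increase its $\alpha$-th moment.

Each script uses each letter at most once, and $\xi$ is centered. The averaging therefore replaces $\xi$ by $0$ in these rows and columns. Call the resulting block kernels $\hat Y^{(k)}$.

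Let $X_k$ be the maximum of $\Delta\hat Y^{(k)}(j,j')$ over $j$ in window $v_{k-1}$ and $j'$ in window $v_k$. It depends only on the rows of block $k$ and on the columns strictly between these two windows. Hence the $X_k$ are independent. Moreover, $\mathbf E_0X_k^\alpha$ depends on $\mathbf v$ only through $v_k-v_{k-1}$, and we denote it by $e_k(v_k-v_{k-1})$.

The sum defining $Y_{\mathbf v}$ has at most $\Delta^{D-1}$ terms, and $\Delta f_n(m)\ge c/\sqrt T$. Therefore

$$\mathbf E_0Z^\alpha\le(C\sqrt T)^\alpha\prod_{k=1}^D\ \sum_{v\ge0}e_k(v). \tag{12}$$

**Step 3: reduction to four pairs.** Since $\xi$ has been removed from the first and last $\ell$ rows of the block,

$$\hat Y^{(k)}(j,j')=\sum_{u,u'}f_\ell(u-j)\,G(u,u')\,f_\ell(j'-u')$$

for a nonnegative kernel $G$. Apply Lemma 1(3) to both factors $f_\ell$. It gives

$$e_k(v)\le C\sum_{(j,j')}\mathbf E_0\big(\Delta\hat Y^{(k)}(j,j')\big)^\alpha,$$

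where the sum runs over the four pairs of endpoints of the two windows.

For such a pair, put $z=(j'-j-\mu b)/(\sigma\sqrt b)$. As $v$ increases by one, $z$ increases by $\tau^{-1/2}+o(1)$.

When $|z|>\tau^2$, Jensen's inequality and Lemma 1(3) bound the summand by $(\Delta f_b(j'-j))^\alpha\le Ce^{-\alpha|z|/2}$. These pairs contribute at most $C_\alpha\sqrt\tau\,e^{-\alpha\tau^2/2}$ to $\sum_ve_k(v)$. At most $C\tau^{5/2}$ pairs remain.

**Step 4: the remaining pairs.** Let $\tilde Y^{(k)}$ be the kernel in which $\xi$ is removed from the $2\ell$ outer rows only. A script has the same weight in $\hat Y^{(k)}$ and $\tilde Y^{(k)}$ unless its walk advances by less than $\Delta$ during the first or the last $\ell$ rows.

By (5), $\mu\ell\ge c\Delta^2$, so Chebyshev's inequality gives $\Pr[S_\ell<\Delta]\to0$. Hence

$$\Delta\,\mathbf E_0\big|\hat Y^{(k)}(j,j')-\tilde Y^{(k)}(j,j')\big|\le4\Delta\Pr[S_\ell<\Delta]\max_uf_{b-\ell}(u)\to0 .$$

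Also $\Delta f_b\le C$. By Theorem 2(3), uniformly over $|z|\le\tau^2$,

$$\mathbf E_0\big(\Delta\hat Y^{(k)}(j,j')\big)^\alpha\le C\,\mathbf E\tilde{\mathcal Z}_\tau^\alpha+o(1),$$

where $\tilde{\mathcal Z}_\tau$ is the conditional expectation of $\mathcal Z_\tau$ given the noise between times $1$ and $\tau-1$. The moments converge because $\alpha<1$ and the normalized variables have mean 1.

**Step 5: comparison in the continuum.** By Theorem 1(1),

$$\rho_\tau(0)\,\mathcal Z_\tau=\iint U(0,0;1,u)\,U(1,u;\tau-1,u')\,U(\tau-1,u';\tau,0)\,du\,du',$$

and the three factors depend on independent parts of the noise. Replacing the outer factors by their means $\rho_1(u)$ and $\rho_1(u')$ gives $\rho_\tau(0)\tilde{\mathcal Z}_\tau$. Their $\alpha$-norms are these means multiplied by $\|\mathcal Z_1\|_\alpha$. The reverse Minkowski inequality, applied conditionally on the middle noise, therefore gives

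$$\mathbf E\mathcal Z_\tau^\alpha\ge\|\mathcal Z_1\|_\alpha^{2\alpha}\;\mathbf E\tilde{\mathcal Z}_\tau^\alpha .$$

Inserting Steps 3–5 into (12), we obtain

$$\limsup\frac1T\log\mathbf E_0Z^\alpha\le\frac1\tau\log\Big(C_\alpha\tau^{5/2}\big(\mathbf E\mathcal Z_\tau^\alpha+e^{-\alpha\tau^2/2}\big)\Big).$$

By Theorem 1(4), the right side tends to $\Lambda(\alpha)$ as $\tau\to\infty$. $\square$
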